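# A Jacobian-free proof of nonsingularity for the smoothed absolute value equation associated with second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the absolute value equation $Ax+B|x|=b$ associated with second-order cone (SOCAVE), with $\sigma_{\min}(A)>\sigma_{\max}(B)$. Nguyen, Saheya, Chang and Chen proved that every smoothing function of $|t|$ with slope in $[-1,1]$ yields a smoothed system whose Jacobian matrix is nonsingular. We give a short proof that never computes this matrix. A single elementary distance identity supplies both the continuous differentiability of the system and the nonsingularity. Under the same assumptions, it also gives global convergence of the smoothing Newton algorithm.

*Keywords:* Second-order cone; Absolute value equations; Smoothing Newton algorithm

## 1. Introduction

The paper [12] gives a simple test for whether a smoothing function $\phi(\mu,t)$ of $|t|$ can be used in the smoothing Newton algorithm for the SOCAVE. Its main result, [12, Theorem 2.1], says that the Jacobian matrix of the smoothed system is nonsingular whenever $\sigma_{\min}(A)>\sigma_{\max}(B)$ and $|\partial\phi/\partial t|\le 1$. The statement is short, but its proof takes several pages of computation. This raises two questions. (i) Can the nonsingularity be seen without a formula for the Jacobian matrix? (ii) Can the existence and continuity of that matrix be obtained in the same way? We show that one lemma answers both.

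The absolute value equation with componentwise $|x|$ goes back to Rohn [14] and to Mangasarian and Meyer [10]; see [4] for a survey. The SOCAVE is the equation

$$Ax+B|x|=b, \tag{1}$$

where $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $|x|$ is taken with respect to the second-order cone $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}$. It was treated by a generalized Newton method in [6], and by smoothing Newton methods in [11,12].

We describe the earlier arguments in more detail. In [12], the Jacobian matrix $C$ of the smoothed absolute value is computed entry by entry. Then $I-C^TC$ is shown to be positive semidefinite through a Schur complement and several subcases. The shortest earlier route known to us instead diagonalizes $C$, using the calculus of [2,3,15]. Written out in full, that route still has to derive the formula for $C$, treat the axis $x_2=0$ separately, check continuity of the formula where $x_2/\|x_2\|$ has no limit, and find the eigenvalues. One may also quote from [2] that scalar Lipschitz continuity passes to the cone setting, but that result rests on the same calculus.

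We reverse the order. The Lipschitz estimate is proved first, jointly in $(\mu,x)$, by expanding a square. Applied with constant $\varepsilon$, it gives continuous differentiability. Applied with constant $1$, it gives nonsingularity. No formula for $C$ and no eigenvalue of $C$ appears, and nothing beyond elementary calculus and linear algebra is used.

The ingredients have precedents. Identity (7) below is the cone version of the identity behind the Hoffman–Wielandt theorem [5]. It is the standard way to estimate matrix functions in the Frobenius norm; see [7], [1, Section VII.5] and [16], and see [8] for Hölder estimates in Euclidean Jordan algebras. Proving differentiability by approximating the scalar function is also familiar for matrices [1, Section V.3], and the closing comparison of singular values is standard [6,9]. We claim no novelty for these devices or for the statements in Section 2. The contribution is the short, complete proof obtained by combining them.

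We end the section with notation. Norms are Euclidean, $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme singular values, and $e=(1,0,\dots,0)^T\in\mathbb R^n$. For $n\ge2$, the *spectral decomposition* of $x=(x_1,x_2)$ is

$$x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)},\qquad \lambda_i(x)=x_1+(-1)^i\|x_2\|,\qquad u_x^{(i)}=\tfrac12\big(1,(-1)^i\omega_x\big). \tag{2}$$

Here $\omega_x=x_2/\|x_2\|$ if $x_2\ne0$, and $\omega_x$ is an arbitrary unit vector otherwise. The absolute value in (1) is $|x|=|\lambda_1(x)|u_x^{(1)}+|\lambda_2(x)|u_x^{(2)}$. Directly from (2),

$$u_x^{(1)}+u_x^{(2)}=e,\qquad \langle u_x^{(1)},u_x^{(2)}\rangle=0,\qquad \|u_x^{(i)}\|^2=\langle u_x^{(i)},e\rangle=\tfrac12. \tag{3}$$

## 2. Smoothing functions for SOCAVE

In this section we prove the theorem of [12], together with the differentiability that its statement presupposes.

**Definition 2.1** ([12]). A *smoothing function* of $|t|$ is a continuously differentiable function $\phi:\mathbb R_{++}\times\mathbb R\to\mathbb R$ such that $\phi(\mu,t)\to|t|$ as $\mu\downarrow0$, for every $t$.

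For any function $\phi:\mathbb R_{++}\times\mathbb R\to\mathbb R$, define on $\mathbb R_{++}\times\mathbb R^n$

$$\Phi(\mu,x)=\phi(\mu,\lambda_1(x))\,u_x^{(1)}+\phi(\mu,\lambda_2(x))\,u_x^{(2)}, \tag{4}$$

$$H(\mu,x)=\begin{bmatrix}\mu\\ Ax+B\Phi(\mu,x)-b\end{bmatrix}. \tag{5}$$

If $x_2=0$, then $\Phi(\mu,x)=\phi(\mu,x_1)e$, so the choice of $\omega_x$ is immaterial. For $n=1$ we have $\Phi=\phi$, and the next two results are trivial.

**Lemma 2.1.** *Let $(\mu,x),(\nu,y)\in\mathbb R_{++}\times\mathbb R^n$ and $L\ge0$. Suppose that*

$$|\phi(\mu,\lambda_i(x))-\phi(\nu,\lambda_j(y))|\le L\,\|(\mu,\lambda_i(x))-(\nu,\lambda_j(y))\|\qquad(i,j=1,2). \tag{6}$$

*Then $\|\Phi(\mu,x)-\Phi(\nu,y)\|\le L\,\|(\mu,x)-(\nu,y)\|$.*

**Proof.** Put $p_{ij}=\langle u_x^{(i)},u_y^{(j)}\rangle=\frac14(1\pm\omega_x^T\omega_y)\ge0$. By (3), every row and every column of $(p_{ij})$ sums to $\frac12$. Hence, for any real numbers $s_i,t_j$,

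$$\Big\|\sum_i s_iu_x^{(i)}-\sum_j t_ju_y^{(j)}\Big\|^2=\frac12\sum_i s_i^2+\frac12\sum_j t_j^2-2\sum_{i,j}p_{ij}s_it_j=\sum_{i,j}p_{ij}(s_i-t_j)^2. \tag{7}$$

We apply (7) first to $\Phi(\mu,x)-\Phi(\nu,y)$ and then to $x-y$. Since $\sum_{i,j}p_{ij}=1$,

$$\begin{aligned}
\|\Phi(\mu,x)-\Phi(\nu,y)\|^2&=\sum_{i,j}p_{ij}\big(\phi(\mu,\lambda_i(x))-\phi(\nu,\lambda_j(y))\big)^2\\
&\le L^2\sum_{i,j}p_{ij}\big[(\mu-\nu)^2+(\lambda_i(x)-\lambda_j(y))^2\big]\\
&=L^2\big[(\mu-\nu)^2+\|x-y\|^2\big].\qquad\square
\end{aligned}$$

**Proposition 2.1.** *If $\phi$ is continuously differentiable, then so are $\Phi$ and $H$.*

**Proof.** Where $x_2\neq0$, the maps $\lambda_i(x)$ and $u_x^{(i)}$ are smooth, so $\Phi$ is continuously differentiable there. Consider a remaining point $\bar z=(\bar\mu,\bar te)$. Subtracting a linear function $\alpha\mu+\gamma t$ from $\phi$ subtracts the linear map $\alpha\mu e+\gamma x$ from $\Phi$. We may therefore assume that $\nabla\phi(\bar\mu,\bar t)=0$.

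Given $\varepsilon>0$, the function $\phi$ is then $\varepsilon$-Lipschitz on a disc centered at $(\bar\mu,\bar t)$. Both points $(\mu,\lambda_i(x))$ lie in this disc when $(\mu,x)$ is near $\bar z$. By Lemma 2.1, $\Phi$ is $\varepsilon$-Lipschitz near $\bar z$. Since $\varepsilon$ is arbitrary, $\Phi'(\bar z)$ exists and equals $0$.

Thus $\Phi$ is differentiable everywhere. The same Lipschitz bound now gives $\|\Phi'\|\le\varepsilon$ near $\bar z$, so $\Phi'$ is continuous at $\bar z$. The claim for $H$ follows from (5). □

The main theorem now follows.

**Theorem 2.1** ([12, Theorem 2.1]). *Suppose that $\kappa:=\sigma_{\min}(A)-\sigma_{\max}(B)>0$, and that $\phi$ is a smoothing function of $|t|$ with $-1\le\partial\phi/\partial t\le1$. Then the Jacobian matrix $H'(\mu,x)$ is nonsingular for all $\mu>0$ and $x\in\mathbb R^n$.*

**Proof.** The function $\phi(\mu,\cdot)$ is $1$-Lipschitz, so Lemma 2.1 with $\nu=\mu$ gives

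$$\|\Phi(\mu,x)-\Phi(\mu,y)\|\le\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n. \tag{8}$$

Hence $C=\partial\Phi(\mu,x)/\partial x$, which exists by Proposition 2.1, satisfies $\|Cv\|\le\|v\|$. Consequently,

$$\|(A+BC)v\|\ge\|Av\|-\|BCv\|\ge\kappa\|v\|\qquad\text{for all }v\in\mathbb R^n.$$

By (5), $H'(\mu,x)$ is block triangular with diagonal blocks $1$ and $A+BC$. It is therefore nonsingular. □

We note that the proof also gives the uniform bound $\|(A+BC)^{-1}\|\le1/\kappa$. It covers a product $\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$ as well: there $\Phi$ acts blockwise, Proposition 2.1 applies to each block, and the squares of the inequalities (8) add up.

## 3. Smoothing Newton method

This section is not needed for Theorem 2.1. It shows that (8) also shortens the global convergence analysis in [12, Theorems 3.1–3.3], where boundedness of the iterates is checked case by case for six smoothing functions. The line search argument is the usual one [11,13]. We do not revisit the local convergence rate.

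Write $z=(\mu,x)$, $\tau(z)=\min\{1,\|H(z)\|\}$ and $\bar e=(1,0)\in\mathbb R\times\mathbb R^n$.

**Algorithm 3.1** ([11,12]).

**Step 0** Fix $\delta,\sigma\in(0,1)$, a point $z^0=(\mu_0,x^0)$ with $\mu_0>0$, and $\beta>1$ with $\tau(z^0)^2\le\beta\mu_0$. Put $k=0$.

**Step 1** Compute $d(z^k)$, where $d(z)$ denotes the solution of $H(z)+H'(z)d=\beta^{-1}\tau(z)^2\,\bar e$.

**Step 2** Take as $\alpha_k$ the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that, at $z=z^k$,

$$\|H(z+\alpha d(z))\|\le\big[1-\sigma(1-\beta^{-1})\alpha\big]\,\|H(z)\|. \tag{9}$$

**Step 3** Put $z^{k+1}=z^k+\alpha_kd(z^k)$, increase $k$ by one, and return to Step 1.

We omit the stopping test $H(z^k)=0$, which is never met while $\mu_k>0$.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, the SOCAVE (1) has a unique solution $x^\star$, Algorithm 3.1 is well-defined, and $z^k\to(0,x^\star)$.*

**Proof.** (a) *An error bound.* Lemma 2.1, applied to the function $(\mu,t)\mapsto|t|$, shows that $x\mapsto|x|$ is $1$-Lipschitz. Hence $x\mapsto A^{-1}(b-B|x|)$ is a contraction, and (1) has a unique solution $x^\star$. Using (8) and $Ax^\star=b-B|x^\star|$, we obtain

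$$\kappa\|x-x^\star\|\le\big\|A(x-x^\star)+B\big(\Phi(\mu,x)-\Phi(\mu,x^\star)\big)\big\|\le\|H(\mu,x)\|+\eta(\mu), \tag{10}$$

where $\eta(\mu)=\|B(\Phi(\mu,x^\star)-|x^\star|)\|$. The function $\eta$ is continuous and tends to $0$ as $\mu\downarrow0$, so it is bounded on $(0,\mu_0]$.

(b) *The line search.* By Proposition 2.1 and Theorem 2.1, $d(z)$ exists and is continuous on $\mathbb R_{++}\times\mathbb R^n$. For $\alpha\in[0,1]$, the first component of $z+\alpha d(z)$ is

$$(1-\alpha)\mu+\alpha\beta^{-1}\tau(z)^2>0. \tag{11}$$

Let $S\subset\mathbb R_{++}\times\mathbb R^n$ be compact. Since $H$ is continuously differentiable and $\tau(z)^2\le\|H(z)\|$, we have, uniformly for $z\in S$,

$$\|H(z+\alpha d(z))\|\le\big[1-(1-\beta^{-1})\alpha\big]\|H(z)\|+o(\alpha)\qquad(\alpha\downarrow0).$$

Moreover, $\sigma<1$, and $\|H(z)\|\ge\mu$ is bounded away from zero on $S$. Hence there is $\bar\alpha\in(0,1]$ such that (9) holds for all $z\in S$ and $0<\alpha\le\bar\alpha$. Thus the algorithm is well-defined, and $\alpha_k\ge\delta\bar\alpha$ whenever $z^k\in S$.

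(c) *Convergence.* By (9), the sequences $\|H(z^k)\|$ and $\tau(z^k)$ are non-increasing. Induction with (11) gives $\beta^{-1}\tau(z^k)^2\le\mu_k\le\mu_0$ for all $k$, and then (10) shows that $\{x^k\}$ is bounded.

Suppose that $\|H(z^k)\|$ has a positive limit. Then $\mu_k$ is bounded away from zero, so all iterates lie in one compact set $S$ as in (b). The step sizes are then bounded away from zero, and (9) forces $\|H(z^k)\|\to0$, a contradiction. Therefore $H(z^k)\to0$. In particular $\mu_k\to0$, and (10) yields $x^k\to x^\star$. □
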